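\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\WW}{\mathcal W_2}
\newcommand{\calD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\sph}{\mathrm{sph}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Sharp disorder transfer for the critical SK model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the zero-field Sherrington--Kirkpatrick model at inverse
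temperature one with its Gaussian version, for independent couplings with a
common centered variance-one law. Neither symmetry nor higher moments are
assumed. The quenched overlap measure has the Du--Huang limit if and only if
the coupling $J$ satisfies $\PP(|J|>x)=o(x^{-8/3})$. Unless $J$ has the first
four Gaussian moments, we also determine, up to constants, the total variation
distance between the disorder-averaged laws of three or more replicas. The
obstruction to universality is a shift of the effective temperature. After a
deterministic $o(1)$ correction of the temperature, the limit holds for every
centered variance-one law. These results rest on an $L^p$ bound for the ratio
of the replica laws at matched temperatures. The Gaussian theorems of Du and
Huang at inverse temperature one are used as inputs throughout.
\end{abstract}

\section{The comparison and the universality threshold}

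In the critical Sherrington--Kirkpatrick (SK) model with Gaussian couplings,
the overlap of two replicas has order $N^{-1/3}$. Du and Huang established
this scale~\cite{DHFree} and identified the limit of the rescaled quenched
overlap law as a random measure built from the Airy$_1$ point
process~\cite{DHOverlap}. Pei~\cite{Pei} transferred the limit to bounded
symmetric couplings. His main theorem compares bounded replica expectations
with error $O(N^{-2/3})$, and nonnegative ones up to a constant factor. We
extend the comparison to all centered laws of variance one and find exactly
when the limit survives.

We keep Pei's interpolation by mixtures. His estimates for it come from
Talagrand's bounds for positive observables~\cite{TalBern} and Yu-Ting Chen's
fourth-order cancellation~\cite{Chen}. We expand instead in the hyperbolic
tangent of a coupling. This expansion, its multi-overlaps, and the role of
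$\E\tanh^2$ in locating the transition are familiar from diluted spin
glasses~\cite{VB,GT}. The main work is to bound its remainder by a positive
replica expectation when the couplings are arbitrarily large, and to carry
exponential moments of the multi-overlaps along the interpolation.

Universality of the critical free-energy fluctuations is known under a
vanishing third moment and a finite fourth moment; see Cheng, Liu, Shao and
Xu~\cite[Theorem~2.4]{CLSX} and~\cite[Remark~1.4]{DHFree}. The stability of
Gaussian overlap moments under small changes of temperature is studied by
Tierz~\cite[Appendix~C]{Tierz}. We need bounds on the entire high-temperature
side of the critical window. We obtain them from the sphere-to-cube method of
Du and Huang and a deterministic monotonicity property of the spherical model.

For $N\ge2$, let $\Sigma_N=\{-1,1\}^N$. Let $(K_{ij})_{i<j}$ be independent
copies of a real random variable $K$, whose law may depend on $N$, and set
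\[
 G_N(\sigma)\propto\exp\sum_{i<j}K_{ij}\sigma_i\sigma_j,
 \qquad \pi_r^K=\E\,G_N^{\otimes r}.
\]
Thus $\pi_r^K(A)=\E\av A$ for $A:\Sigma_N^r\to\R$, where the brackets average
over independent replicas from $G_N$. Put
$R_{\ell\ell'}=N^{-1}\sum_i\sigma_i^\ell\sigma_i^{\ell'}$ and
$Q_{\ell\ell'}=N^{1/3}R_{\ell\ell'}$. When $K=\beta g/\sqrt N$ with $g$
standard Gaussian, we write $\pi_r^\beta$ and $\E_\beta$, and at $\beta=1$ we
write $\pi_r^G$ and $\E_G$. Define
\[
 \theta_k=N\,\E\tanh^kK,\qquad \eps=|\theta_1|+|\theta_3|+\theta_4 .
\]
The \emph{matched inverse temperature} of $K$ is the unique $\beta\ge0$ with
\begin{equation}\label{eq:match}
 N\,\E\tanh^2(\beta g/\sqrt N)=\theta_2 .
\end{equation}

\begin{theorem}[Finite-volume comparison of densities]\label{thm:main}
For every $r\ge1$ there are $c_r,C_r>0$ with the following property. Suppose
that $1/2\le\theta_2\le1$ and $1\le p\le c_r/\eps$, and let $\beta$ be the
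matched inverse temperature. Then
\[
 \norm{\frac{\pi_r^K}{\pi_r^\beta}-1}_{L^p(\pi_r^\beta)}
 +\norm{\frac{\pi_r^\beta}{\pi_r^K}-1}_{L^p(\pi_r^K)}\le C_r\,p\,\eps .
\]
\end{theorem}

No moment of $K$ is assumed finite. The case $p=1$ compares bounded
observables. When $\eps=O(1/N)$, the largest allowed $p$ gives a pointwise
comparison.

Now fix a law $\nu$ with mean zero and variance one, let $J$ have law $\nu$,
and write $\pi_r^\nu$ and $\E_\nu$ for the model with $K=J/\sqrt N$. Set
\[
 \delta_N=\E\bigl[J^2\min\{1,J^2/N\}\bigr],\qquad
 \eta_N=\min\{1,N^{1/3}\delta_N\}+N\bigl|\E\tanh(J/\sqrt N)\bigr| .
\]
We measure total variation by
$\norm{\pi-\pi'}=\sup_{\norm A_\infty\le1}|\pi(A)-\pi'(A)|$.

\begin{theorem}[Exact order of the error]\label{thm:rate}
Let $\nu$ have mean zero and variance one.
\begin{enumerate}
\item[(a)] For all $r\ge1$ and $N\ge2$, we have
$\norm{\pi_r^\nu-\pi_r^G}\le C_r\eta_N$, with $C_r$ independent of $\nu$.
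\item[(b)] Suppose that $r\ge3$, and that either $\E J^4\in[1,\infty]$ differs
from $3$, or $\E J^4=3$ and $\E J^3\ne0$. Then there is $c_\nu>0$ such that
$\norm{\pi_r^\nu-\pi_r^G}\ge c_\nu\eta_N$ for all large $N$.
\item[(c)] If $\E J^4<\infty$ and $\E J^3=0$, then for all $N\ge2$,
\[
 \norm{\pi_r^\nu-\pi_r^G}\le CN^{-2/3},\qquad
 C^{-1}\pi_r^G\le\pi_r^\nu\le C\pi_r^G,
\]
where $C$ depends only on $r$ and $\E J^4$.
\end{enumerate}
\end{theorem}

Since $\E_G\av{R_{12}^2}\asymp N^{-2/3}$, part~(c) contains both assertions
of~\cite[Theorem~1.1]{Pei}. Part~(b) shows that the rate $N^{-2/3}$ is optimal
for fair signs, and that the rate is $N^{-1/2}$ for bounded laws with nonzero
third moment. For a symmetric law with $\PP(|J|>x)\asymp x^{-\alpha}$, the
distance for $r\ge3$ has order $N^{4/3-\alpha/2}$ if $8/3<\alpha<4$, and order
one if $2<\alpha\le8/3$.

For the application, let $\mu_N=\av{\delta_{Q_{12}}}$ be the quenched law of
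the rescaled overlap. Let $\WW$ be the Wasserstein-2 distance between laws of
random elements of $(\mathcal P_2(\R),W_2)$. By
\cite[Theorem~1.1(a)]{DHOverlap}, there is an explicit
$\zeta_*\in\mathcal P_2(\mathcal P_2(\R))$ such that
\begin{equation}\label{eq:limit}
 \WW(\Law_G(\mu_N),\zeta_*)\longrightarrow0 .
\end{equation}
Write $S_*=\int x^2\,\mu_*(dx)$, where $\mu_*$ has law $\zeta_*$.

\begin{corollary}[Universality threshold]\label{cor:iff}
For a law $\nu$ with mean zero and variance one, the following are equivalent:
\begin{enumerate}
\item[(i)] $x^{8/3}\,\PP(|J|>x)\to0$ as $x\to\infty$;
\item[(ii)] $\norm{\pi_r^\nu-\pi_r^G}\to0$ for every $r$;
\item[(iii)] $\WW(\Law_\nu(\mu_N),\zeta_*)\to0$;
\item[(iv)] $N^{2/3}\E_\nu\av{R_{12}^2}\to\E S_*$.
\end{enumerate}
\end{corollary}

In particular, the Airy limit holds for some laws with infinite third absolute
moment. The exponent has a simple source. A large coupling acts only through
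its hyperbolic tangent, so a tail of index $\alpha\in(2,4)$ lowers the matched
inverse temperature by order $N^{1-\alpha/2}$. This is the width $N^{-1/3}$ of
the critical window when $\alpha=8/3$. Section~\ref{sec:corrected} compensates
for the shift and obtains the limit, with all moments of the susceptibility,
for every centered variance-one law.

\section{Replica expansion with unbounded couplings}\label{sec:expansion}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only
on the number of replicas. In this section $1/2\le\theta_2\le1$, and $\eps$ is
smaller than such a constant. By Cauchy--Schwarz,
$\eps\ge\theta_4\ge1/(4N)$, so $N$ is large. The increasing function
$\vartheta(u)=N\E\tanh^2(g\sqrt{u/N})$ satisfies, on $[0,2]$,
\begin{equation}\label{eq:vartheta}
 \vartheta(u)\le u,\qquad \vartheta(u)=u-2u^2/N+O(N^{-2}),\qquad
 \vartheta'(u)=1+O(1/N).
\end{equation}
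The matched value $\beta^2$ therefore lies in $I_N=[1/2,1+3/N]$.

In the variables $t_{ij}=\tanh K_{ij}$, the Gibbs weight is proportional to
$\prod_{i<j}(1+t_{ij}\sigma_i\sigma_j)$. Let $\rho_0$ and $\rho_1$ be the laws
of $\tanh(\beta g/\sqrt N)$ and $\tanh K$. Sample the $t_{ij}$ independently
from $\rho_s=(1-s)\rho_0+s\rho_1$, and put $F_s(A)=\E\av A$. For $0\le s\le1$,
\begin{equation}\label{eq:moments}
 \int t^2\,d\rho_s=\frac{\theta_2}N,\qquad
 \int t^4\,d\rho_s\le\frac{C\theta_4}N,\qquad
 \Bigl|\int t^k\,d\rho_s\Bigr|\le\frac{C\eps}N\quad(k\ne0,2).
\end{equation}
For a finite set $B$ of replica labels, write
$\sigma_i^B=\prod_{\ell\in B}\sigma_i^\ell$ and $R_B=N^{-1}\sum_i\sigma_i^B$.
With $[n]=\{1,\ldots,n\}$, define
\[
 V_B=\begin{cases}NR_B^2,&|B|\ne2,\\ NR_B^4,&|B|=2,\end{cases}
 \qquad U=1+\sum_{\emptyset\ne B\subseteq[r+6]}V_B .
\]
We will prove that $|F_s'(A)|\le C\eps F_s(AU)$ for every nonnegative
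$r$-replica observable $A$.

\subsection{Removing clusters of strong edges}

Call an edge \emph{strong} if $|t_{ij}|>1/2$, and \emph{weak} otherwise. An
edge is strong with probability at most $C\eps/N$. Let $\E^w$ average over
edges conditioned to be weak. By~\eqref{eq:moments} and Taylor's formula,
\begin{equation}\label{eq:weak}
 |\E^w\phi(t)-\phi(0)|\le CN^{-1}\norm\phi_{C^2[-1/2,1/2]} .
\end{equation}
For $D\subseteq[N]$, let $\av\cdot^D$ be the Gibbs average after deleting all
edges that meet $D$. Under it the spins in $D$ are independent fair signs.

\begin{lemma}[Removal of sites]\label{lem:remove}
For $A\ge0$ and deterministic $D$, we have $\E\av A^D\le C^{|D|}F_s(A)$.
\end{lemma}

\begin{proof}
At most $N|D|$ edges meet $D$, and they are all weak with probability at least
$e^{-|D|}$. Condition on this event. Let $\Omega(\sigma)$ be the product of
their factors $1+t_{uv}\sigma_u\sigma_v$, and put
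$\Omega_\ell=\Omega(\sigma^\ell)$. Then
$\av A=\av{A\Omega_1\cdots\Omega_r}^D/(\av\Omega^D)^r$. By~\eqref{eq:weak},
\[
 \E^w\log\Omega(\sigma)\ge-C|D|,\qquad
 \E^w\log\av\Omega^D\le\log\av{\E^w\Omega}^D\le C|D| .
\]
Jensen's inequality, applied for each fixed choice of replicas, gives
$\E^w\av A\ge e^{-C|D|}\av A^D$.
\end{proof}

Fix an edge $e=\{i,j\}$. Let $g_e(t)$ be the value of $\av A$ when $t_e=t$.
Let $\av\cdot_e$ be the Gibbs average at $t_e=0$, and put
$z_e=\av{\sigma_i\sigma_j}_e$.

\begin{lemma}[Insertion of an arbitrary edge]\label{lem:insert}
For $A\ge0$, uniformly in $|t|<1$,
\[
 \E g_e(t)\le CF_s(A),\qquad \E[z_e^4g_e(t)]\le CN^{-1}F_s(AU).
\]
\end{lemma}

\begin{proof}
Let $D_i$ and $D_j$ be the components of $i$ and $j$ in the graph of strong
edges other than $e$, and put $D=D_i\cup D_j$. On $d$ given vertices there are
$2d^{d-3}$ spanning forests with two prescribed roots, and $d^{d-2}$ spanning
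trees. A union bound gives
\begin{equation}\label{eq:clusters}
 \PP(|D|=d)\le(C\eps)^{d-2},\qquad
 \PP(|D|=d,\ D_i=D_j)\le N^{-1}(C\eps)^{d-1}.
\end{equation}
Condition on $(D_i,D_j)$ and write $d=|D|$. Call an edge other than $e$
\emph{crossing} if it lies inside none of $D_i$, $D_j$, $D^c$. The crossing
edges are independent and conditioned to be weak. They are independent of the
remaining edges, and the edges inside $D^c$ keep their original joint law.

Let $\Omega$ now be the product of the factors of the crossing edges. Let
$[\,\cdot\,]_t$ be the Gibbs average with these edges deleted and $t_e=t$. Any
probability measure on $\{-1,1\}^D$ is at most $2^d$ times the uniform one, so
$[\,\cdot\,]_t\le2^d\av\cdot^D$ for one replica. By Jensen's inequality,
\begin{equation}\label{eq:upper}
 g_e(t)=\frac{[A\Omega_1\cdots\Omega_r]_t}{[\Omega]_t^r}
 \le C^d\av{A\Omega_1\cdots\Omega_r\Omega_{r+1}^{-r}}^D,\qquad
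 z_e^4\le2^d\av{\Omega^{-4}}^D[\sigma_i\sigma_j\Omega]_0^4 .
\end{equation}
Average the first bound over the crossing edges, of which there are at most
$Nd$. Using~\eqref{eq:weak} and then Lemma~\ref{lem:remove}, we obtain
$\E[g_e(t)\mid D_i,D_j]\le C^dF_s(A)$. Since $\eps$ is small,
\eqref{eq:clusters} gives the first assertion. It also bounds the contribution
of $\{D_i=D_j\}$ to the second.

Suppose that $D_i\ne D_j$. Put $n=r+6$, $B_0=\{r+3,\ldots,n\}$ and
\[
 (m_1,\ldots,m_n)=(1,\ldots,1,-r,-4,1,1,1,1).
\]
Let $\operatorname{Av}$ average the first $r+2$ replicas under $\av\cdot^D$
and those in $B_0$ under $[\,\cdot\,]_0$. The product of the bounds
in~\eqref{eq:upper} is
\[
 z_e^4g_e(t)\le C^d\operatorname{Av}
 \Bigl[A\,\sigma_i^{B_0}\sigma_j^{B_0}\prod_{\ell\le n}\Omega_\ell^{m_\ell}\Bigr].
\]
For $b\in\{-1,1\}^n$, write $b^B=\prod_{\ell\in B}b_\ell$. By~\eqref{eq:weak}
and Fourier expansion in $b$,
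\[
 \log\E^w\prod_{\ell\le n}(1+tb_\ell)^{m_\ell}
 =\frac1N\sum_{B\subseteq[n]}a_Bb^B,\qquad |a_B|\le C .
\]
Put $R_B^-=N^{-1}\sum_{v\notin D}\sigma_v^B$,
$y_B=a_BR_B^-\sum_{u\in D_i}\sigma_u^B$ and $Y_i=\sum_By_B$, and define $Y_j$
in the same way. At most $d^2$ crossing edges join $D_i$ to $D_j$, so
\[
 \E^w\prod_{\ell\le n}\Omega_\ell^{m_\ell}
 =e^{Y_i+Y_j+O(d^2/N)}=e^{Y_i}e^{Y_j}+O(C^d/N).
\]

For each $\ell\in B_0$, multiply all spins of replica $\ell$ in $D_i$ by a
sign $\xi_\ell$. This preserves $\operatorname{Av}$, $A$, $Y_j$ and
$\sigma_j^{B_0}$. Averaging over $\xi$ replaces $\sigma_i^{B_0}e^{Y_i}$ by
\[
 \sigma_i^{B_0}e^{y_\emptyset}\,\frac1{16}\sum_\xi\xi^{B_0}
 \exp\sum_{B\ne\emptyset}\xi^{B\cap B_0}y_B .
\]
Expand the last exponential to first order. The constant term averages to
zero, and a linear term survives only if $B\supseteq B_0$. Since
$|y_B|\le Cd|R_B^-|$, the expression has absolute value at most $C^d\Lambda$,
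where
\[
 \Lambda=\sum_{B\supseteq B_0}|R_B^-|+\sum_{B\ne\emptyset}(R_B^-)^2 .
\]
Independent flips of $D_j$ give a second factor $C^d\Lambda$. From
$|R_B-R_B^-|\le d/N$ we get $\Lambda^2\le Cd^2U/N$. The integrand is now
nonnegative, so we may again replace $[\,\cdot\,]_0$ by $2^d\av\cdot^D$.
Lemma~\ref{lem:remove} yields
\[
 \E[z_e^4g_e(t)\mid D_i,D_j]\le C^dN^{-1}F_s(AU).
\]
Summing with~\eqref{eq:clusters} completes the proof.
\end{proof}

\subsection{The derivative along the mixture}

Write $b_\ell=\sigma_i^\ell\sigma_j^\ell$. Then
$g_e(t)=\av{A\prod_{\ell\le r}(1+tb_\ell)}_e(1+tz_e)^{-r}$. The polynomial
$1-(1+u)^r\sum_{m\le3}\binom{-r}mu^m$ is divisible by $u^4$. Taking $u=tz_e$
and representing $z_e^m$ by $m$ new replicas gives, for all $|t|<1$ and $A$ of
any sign,
\begin{equation}\label{eq:expansion}
 g_e(t)=\sum_{B\subseteq[r+3]}\gamma_B\,t^{|B|}\av{Ab^B}_e
 +O\bigl(t^4z_e^4|g_e(t)|\bigr).
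\end{equation}
Here $\gamma_B=\binom{-r}m$ if $B\setminus[r]=\{r+1,\ldots,r+m\}$ with
$0\le m\le3$, and $\gamma_B=0$ otherwise. Set
\[
 \Delta_k=N\int t^k\,d(\rho_1-\rho_0),\qquad
 \Gamma_B(s)=\frac1N\sum_e\E\av{Ab^B}_e .
\]

\begin{proposition}[Positive differential inequality]\label{prop:derivative}
For $A\ge0$,
\begin{equation}\label{eq:derivative}
 F_s'(A)=\sum_{|B|\ne0,2}\gamma_B\Delta_{|B|}\Gamma_B(s)
 +O\bigl(\theta_4F_s(AU)\bigr),
\end{equation}
and each $\Gamma_B(s)$ in the sum is $O(F_s(AU))$. In particular,
$|F_s'(A)|\le C\eps F_s(AU)$.
\end{proposition}

\begin{proof}
Differentiation of the product law gives
$F_s'(A)=\sum_e\E\int g_e\,d(\rho_1-\rho_0)$. Insert~\eqref{eq:expansion}. We
have $\Delta_0=0$, and $\Delta_2=0$ by~\eqref{eq:match}.
Lemma~\ref{lem:insert} and~\eqref{eq:moments} bound the remainder, which
proves~\eqref{eq:derivative}.

Next we restore the edge. As a function of $t_e$, the average $\av{Ab^B}$ is
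bounded in absolute value by $g_e(t_e)$, and its $C^2$ norm on $[-1/2,1/2]$ is
at most $Cg_e(0)$. Treating weak and strong values separately, we obtain
from~\eqref{eq:weak} and Lemma~\ref{lem:insert} that
\begin{equation}\label{eq:restore}
 \bigl|F_s(Ab^B)-\E\av{Ab^B}_e\bigr|\le CF_s(A)/N .
\end{equation}
Finally, $N^{-1}\sum_eb^B=(NR_B^2-1)/2$, which equals $(V_B-1)/2$ when
$|B|\ne2$.
\end{proof}

\section{Gaussian estimates on the high-temperature side}\label{sec:gaussian}

Let $\mathsf W$ be a GOE matrix with off-diagonal variance $1/N$, and put
$H(x)=\frac12(x,\mathsf Wx)$. Its diagonal does not affect the Ising Gibbs
measure. Let $Z_\beta$ and $Z_\beta^\sph$ be the uniform averages of
$e^{\beta H-\beta^2N/4}$ over $\Sigma_N$ and over the sphere of radius
$\sqrt N$. Write $\av\cdot^\sph$ for the spherical Gibbs average. Throughout,
$N$ is large. Apart from~\eqref{eq:limit}, our inputs from Du and Huang are
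the following statements at $\beta=1$:
\begin{gather}
 \E_G\av{e^{c|Q_{12}|}}\le2,\qquad \E_G\av{e^{c|Q_{12}|}}^\sph\le2,\qquad
 \E_G\av{Q_{12}^2}\ge c,\label{eq:DH1}\\
 \operatorname{Var}(\log Z_1)+|\operatorname{median}(\log Z_1)|\le C\log N .
 \label{eq:DH2}
\end{gather}
The first line is~\cite[Theorem~1.5 and Corollary~1.8(b)]{DHFree}. The second
follows from the variance estimate and central limit theorem
in~\cite[Theorem~1.3]{DHFree}.

For an array $x=(x_{\ell\ell'})$, put
\[
 \calD_r[x]=\sum_{\ell<\ell'\le r}x_{\ell\ell'}-r\sum_{\ell\le r}x_{\ell,r+1}
 +\binom{r+1}2x_{r+1,r+2}.
\]
With squares taken entrywise, Gaussian integration by parts gives
\begin{equation}\label{eq:temperature}
 \frac{d}{d\beta^2}\E_\beta\av A=\frac N2\,\E_\beta\av{A\,\calD_r[R^2]} .
\end{equation}
Hence a change of $\beta^2$ by $O(1/N)$ changes nonnegative expectations by a
bounded factor.

\subsection{Monotonicity on the sphere}

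\begin{lemma}[Majorization]\label{lem:major}
Let $d_1\le\cdots\le d_N$. Let $M_l(a)$ be the mean of $y_l^2$ under the
probability measure on $\{y\in\R^N:|y|^2=a\}$ with density proportional to
$\exp(-\sum_kd_ky_k^2)$. Then $M_1(a)\ge\cdots\ge M_N(a)$, and each partial
sum $\sum_{l\le k}M_l(a)$ is nondecreasing in $a>0$.
\end{lemma}

\begin{proof}
By continuity, and by appending coordinates whose coefficients tend to
$+\infty$, we may assume that $N=2n\ge4$ and that the $d_k$ are distinct. Let
$f$ be the density of the image of $\exp(-\sum_kd_ky_k^2)\,dy$ under
$y\mapsto|y|^2$. Its Laplace transform is $\pi^n\prod_k(s+d_k)^{-1/2}$.
Inserting $y_l^2$ multiplies this by $1/(2(s+d_l))$, so
\[
 2f(a)M_l(a)=\int_0^ae^{-d_l(a-u)}f(u)\,du .
\]
This proves the ordering. Fix $a$, and put $\kappa=f'(a)/f(a)$ and
$h=f'-\kappa f$. Since $f(0)=0$, differentiation gives
\begin{equation}\label{eq:Mprime}
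 2f(a)M_l'(a)=\int_0^ae^{-d_l(a-u)}h(u)\,du .
\end{equation}

Collapsing the Laplace inversion contour onto the cuts gives Smirnov's
classical formula
\[
 f(u)=\pi^{n-1}\sum_{j=1}^n(-1)^{j-1}\int_{d_{2j-1}}^{d_{2j}}
 e^{-ux}\prod_k|x-d_k|^{-1/2}\,dx .
\]
Thus $h$ is the Laplace transform of a compactly supported function with at
most $n$ sign changes. By Descartes' rule for Laplace transforms, $h$ has at
most $n$ real zeros, counted with multiplicity. (Multiplying by $e^{ux_0}$ and
differentiating removes a sign change at $x_0$, so the rule follows by
induction from Rolle's theorem.)

Near zero, $f(u)$ is asymptotic to a positive multiple of $u^{n-1}$. Hence $h$
vanishes to order $n-2$ at the origin and is positive just to its right. Also
$h(a)=0$, so $h$ has at most one zero in $(0,a)$. There is therefore
$u_0\in(0,a]$ with $(u-u_0)h(u)\le0$ on $(0,a)$, and
$\int_0^ae^{d(u-u_0)}h(u)\,du$ is nonincreasing in $d$.
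By~\eqref{eq:Mprime}, any negative terms of $M_1'(a),\ldots,M_N'(a)$ come
last. These numbers sum to one, so all their partial sums are nonnegative.
\end{proof}

Take the $d_l$ to be the eigenvalues of $-N\mathsf W/2$. Under the scaling
$y=x\sqrt{\beta/N}$, the matrix $\mathsf C^\sph=N^{-1}\av{xx^T}^\sph$ has
eigenvalues $M_l(\beta)/\beta$. Put $T_k(\beta)=N^{k/3}\sum_lM_l(\beta)^k$. By
the lemma and the weak majorization inequality~\cite{MOA}, we have
$\sum_l\phi(M_l(\beta))\le\sum_l\phi(M_l(1))$ whenever $\beta\le1$ and $\phi$
is increasing and convex on $[0,M_1(1)]$. The choices $x^2$, $x^3$ and
$3M_1(1)x^2-x^3$ give
\begin{equation}\label{eq:major}
 T_2(\beta)\le T_2(1),\qquad
 0\le T_3(1)-T_3(\beta)\le3\,T_2(1)^{1/2}\bigl(T_2(1)-T_2(\beta)\bigr).
\end{equation}

\subsection{From the sphere to the cube}

Let $\mathsf C=N^{-1}\av{\sigma\sigma^T}$ and
$\chi_k(\beta)=N^{k/3}\E_\beta\tr\mathsf C^k$. Then
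\[
 \chi_2(\beta)=\E_\beta\av{Q_{12}^2},\qquad
 \chi_3(\beta)=\E_\beta\av{Q_{12}Q_{13}Q_{23}}\ge0 .
\]
The next proof adapts the reweighting and log-concavity argument
of~\cite[Section~2]{DHFree} and the kernel identity
of~\cite[Section~1.3]{DHOverlap}. That this method applies for $\beta<1$ is
noted in~\cite[Remark~2.4]{DHFree}; see also~\cite[Proposition~3.1]{CLSX}.
Here~\eqref{eq:major} supplies the uniformity in $\beta$, and no further
random matrix estimate is needed.

\begin{proposition}[Uniform overlap bounds]\label{prop:gaussian}
Uniformly in $\beta^2\in I_N$ and $x\ge0$,
\begin{equation}\label{eq:gaussian}
 \E_\beta\av{e^{cNR_{12}^4}+|Q_{12}|^{7/2}}\le C,\qquad
 \E_\beta\av{\mathbf 1\{|Q_{12}|>x\}}\le Ce^{-cx}+CN^{-1/3}.
\end{equation}
For $k=2,3$, we have $\chi_k(\beta)=\beta^{-k}\E T_k(\beta)+o(1)$, uniformly
in $1/2\le\beta^2\le1$.
\end{proposition}

\begin{proof}
By~\eqref{eq:temperature} we may assume that $\beta\le1$. Put
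$X=Z_\beta/Z_\beta^\sph$. Rotational invariance shows that $\E X=1$, and that
\[
 \Psi(q)=\E\bigl[e^{\beta H(x)+\beta H(y)-\beta^2N/2}(Z_\beta^\sph)^{-2}\bigr]
\]
depends on two points $x,y$ of the sphere only through their overlap $q$. Let
$\mathsf p_N$ be the mass function of the overlap of two uniform points of the
cube, and $\omega_N$ the corresponding density on the sphere. Then
\begin{equation}\label{eq:kernel}
 \E[X^2\av{\phi(R_{12})}]=\sum_q\mathsf p_N(q)\Psi(q)\phi(q),\qquad
 \E\av{\phi(R_{12})}^\sph=\int_{-1}^1\omega_N\Psi\phi\,dq .
\end{equation}
Stirling's formula gives
\begin{equation}\label{eq:stirling}
 \mathsf p_N(q)\le CN^{-1/2}e^{-Nq^2/2-Nq^4/24},\qquad
 \omega_N(q)\le C\sqrt Ne^{-Nq^2/2}.
\end{equation}
For $|q|\le2N^{-1/4}$, it also shows that both $\frac N2\mathsf p_N(q)$ and
$\omega_N(q)$ equal
\begin{equation}\label{eq:local}
 \sqrt{N/2\pi}\,\exp\bigl(-Nq^2/2+O(Nq^4+q^2+1/N)\bigr).
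\end{equation}

We may choose $x,y$ so that
$H(x)+H(y)=\frac N2((1+q)\mathsf W_{11}+(1-q)\mathsf W_{22})$. Hence $\Psi$ is
even and convex, and $\Psi(0)\le1$ by~\eqref{eq:kernel}. A Gaussian shift
gives
\[
 \Psi(q)=e^{\beta^2Nq^2/2}\,
 \E\,Z_\beta^\sph\bigl(\mathsf W+\beta(1+q)e_1e_1^T+\beta(1-q)e_2e_2^T\bigr)^{-2}.
\]
By Pr\'ekopa's theorem on marginals of log-concave functions~\cite{Prekopa},
$\psi(q)=\sqrt Ne^{-Nq^2/2}\Psi(q)$ is log-concave. Being even, it is
nonincreasing in $|q|$. In particular, $|(\log\Psi)'(q)|\le N|q|$.

By~\eqref{eq:major} and~\eqref{eq:DH1},
$\E\av{Q_{12}^2}^\sph\le2\E T_2(1)\le C$. Chebyshev's inequality
and~\eqref{eq:kernel}--\eqref{eq:stirling} then give $\psi(0)\ge cN^{1/3}$.
For $q_0=LN^{-1/3}\le N^{-1/4}$, equation~\eqref{eq:local} gives
$q_0\psi(q_0)\le\int_0^{q_0}\psi\le C$. Fix $L$ so large that
$\psi(q_0)\le\psi(0)/e$. Log-concavity yields
$\psi(q)\le\psi(q_0)e^{1-q/q_0}$ for $q\ge q_0$, and so
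$\int\psi(q)e^{cN^{1/3}|q|}dq\le C$. The Riemann sums of mesh $2/N$ obey the
same bound, by monotonicity and $\psi(0)\le\sqrt N$. Consequently
\begin{equation}\label{eq:reweighted}
 \E\Bigl[X^2\av{e^{c|Q_{12}|+NR_{12}^4/24}}\Bigr]
 +\E\av{e^{c|Q_{12}|}}^\sph\le C .
\end{equation}

If $q$ is a lattice point with $|q|\le N^{-1/4}$ and $|q'-q|\le1/N$, then
\[
 \mathsf p_N(q)\Psi(q)=\tfrac2N\,\omega_N(q')\Psi(q')
 \bigl(1+O(|q'|+Nq'^4+1/N)\bigr).
\]
Average over $q'$ and sum over $q$. Using~\eqref{eq:reweighted} for the errors
and for the remaining values of $q$, we find
\begin{equation}\label{eq:close}
 \E(X-1)^2=O(N^{-1/3}),\qquad
 \E[X^2\av{R_{12}^2}]-\E\av{R_{12}^2}^\sph=O(1/N).
\end{equation}
Thus $\PP(X<1/2)\le CN^{-1/3}$. With~\eqref{eq:reweighted}, this proves the
tail bound in~\eqref{eq:gaussian}.

For the moment bound we must integrate over $\{X<1/2\}$. Paouris and
Valettas~\cite{PV} proved that a convex square-integrable function $f$ of a
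Gaussian vector satisfies
$\PP(f<\operatorname{median}(f)-u\sqrt{\operatorname{Var}f})\le e^{-cu^2}$ for
$u>0$. By~\eqref{eq:DH2}, $\E Z_1^{-2}\le N^C$. Write
$\mathsf W=\beta\mathsf W'+\sqrt{1-\beta^2}\,\mathsf W''$ with independent GOE
matrices. Then $\E[Z_1\mid\mathsf W']$ has the law of $Z_\beta$, so
$\E Z_\beta^{-2}\le N^C$. Moreover, by~\eqref{eq:stirling},
\[
 \E\bigl[Z_\beta^2\av{e^{NR_{12}^4/24}}\bigr]
 =\sum_q\mathsf p_N(q)e^{\beta^2Nq^2/2+Nq^4/24}\le C\sqrt N .
\]
Cauchy--Schwarz gives $\E\av{e^{NR_{12}^4/48}}\le N^C$. Since $7/24<1/3$,
H\"older's inequality gives, for a small enough $c$,
\[
 \E\bigl[\mathbf 1\{X<1/2\}\av{e^{cNR_{12}^4}}\bigr]\le CN^{-7/24}.
\]
Because $|Q_{12}|^{7/2}=N^{7/24}(NR_{12}^4)^{7/8}$, this
and~\eqref{eq:reweighted} complete~\eqref{eq:gaussian}.

Finally, the overlap of a point of the cube with a uniform point of the sphere
has density $\omega_N$. Hence
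$\E[X\tr(\mathsf C\mathsf C^\sph)]=\E\av{R_{12}^2}^\sph$, and~\eqref{eq:close}
gives $\E\norm{X\mathsf C-\mathsf C^\sph}_F^2=O(1/N)$. It follows that
$N^{1/3}\norm{\mathsf C-\mathsf C^\sph}_F\to0$ in probability. For $k=2,3$,
the variables $N^{k/3}\tr\mathsf C^k\le\av{Q_{12}^2}^{k/2}$ are bounded in
$L^{7/6}$, as are their spherical versions. The last assertion follows.
\end{proof}

\subsection{Two cavity estimates}

The following lemma uses Talagrand's cavity
interpolation~\cite[Section~1.6]{TalBook}. Identities of the second kind go
back to his analysis of the critical point~\cite[Section~11.7]{TalBook}.

\begin{lemma}\label{lem:cavity}
Let $\beta^2\in I_N$ and $w=N^{1/3}(1-\beta^2)$. For $1\le|B|\le4$ and
integers $m\ge1$, we have $\E_\beta\av{V_B^m}\le(Cm)^m$. Also, uniformly in
$\beta$,
\begin{equation}\label{eq:identity}
 w\,\chi_2(\beta)+2\beta^4\chi_3(\beta)=1+o(1).
\end{equation}
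\end{lemma}

\begin{proof}
Multiply the couplings at site $N$ by $\sqrt u$, and denote the resulting
Gibbs average by $\av\cdot_u$. In this proof $R_B^-=R_B-\sigma_N^B/N$. With
$\tau_{\ell\ell'}=\sigma_N^\ell\sigma_N^{\ell'}R^-_{\ell\ell'}$, integration
by parts gives
\[
 \frac d{du}\E\av f_u=\beta^2\E\av{f\,\calD_n[\tau]}_u
\]
for functions $f$ of $n$ replicas. Thus $\E\av{|f|}_u\le C\E\av{|f|}_1$, and
for $j\le3$ the $j$th derivative is bounded by
$C\sum_{\ell<\ell'\le n+2j}\E\av{|f|\,|R^-_{\ell\ell'}|^j}_1$. At $u=0$ the
spins $\sigma_N^\ell$ are fair signs, independent of everything else.

For $|B|=2$ the moment bound follows from~\eqref{eq:gaussian}. For odd $|B|$,
the gauge symmetry
$(K_{ij},\sigma_i^\ell)\mapsto(\xi_i\xi_jK_{ij},\xi_i\sigma_i^\ell)$ makes
$(\sigma_i^B)_i$ uniform on $\Sigma_N$, and the bound is Khintchine's
inequality. Let $B=[4]$ and $x=\norm{R_B}_{2m}$, with norms taken under
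$\E_\beta\av\cdot$. Symmetry between sites gives
$x^{2m}=\E\av{\sigma_N^BR_B^{2m-1}}$. For $f=\sigma_N^B(R_B^-)^{2m-1}$, both
$\E\av f_u$ and its first derivative vanish at $u=0$. By H\"older's
inequality,
\[
 x^{2m}\le\frac{2m}N\Bigl(x+\frac1N\Bigr)^{2m-2}
 +C\Bigl(x+\frac1N\Bigr)^{2m-1}\Bigl(\norm{R_{12}}_{4m}+\frac1N\Bigr)^2 .
\]
If $x\ge\sqrt{m/N}$, then $m\le N$ and $1/N\le x/m$. The case $|B|=2$ then
turns this into $x^2\le Cm/N+Cx\sqrt{m/N}$. In all cases $x\le C\sqrt{m/N}$,
as required.

For~\eqref{eq:identity}, note that $N\E\av{R_{12}^4}\to0$
by~\eqref{eq:gaussian}, since $NR_{12}^4=N^{-1/3}Q_{12}^4$ is uniformly
integrable and tends to zero in probability. Expand
$\E\av{R_{12}^2}=1/N+\E\av{\tau_{12}}_1$ to second order at $u=0$:
\[
 \E\av{R_{12}^2}=\frac1N+\beta^2\E\av{(R_{12}^-)^2}_0
 -2\beta^4\E\av{R_{12}^-R_{13}^-R_{23}^-}_0+o(1/N).
\]
The two observables on the right do not involve site $N$, so their first
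derivatives vanish at $u=0$. We may therefore replace $\av\cdot_0$ by
$\av\cdot_1$, and then $R^-$ by $R$, at a cost $o(1/N)$. Multiplying by $N$
gives~\eqref{eq:identity}.
\end{proof}

\section{Exponential moments and the density bound}

We return to the mixture of Section~\ref{sec:expansion}.

\begin{lemma}[Propagation of moments]\label{lem:propagate}
There is $\lambda>0$, depending only on $r$, such that
$F_s(e^{\lambda U})\le2$ for $0\le s\le1$.
\end{lemma}

\begin{proof}
Put $a_m(s)=\max_{1\le k\le4}F_s((1+V_{[k]})^m)$. For $|B|\ge4$,
\[
 \av{R_B^{2m}}=N^{-2m}\sum_{i_1,\ldots,i_{2m}}
 \av{\sigma_{i_1}\cdots\sigma_{i_{2m}}}^{|B|}\le\av{R_{[4]}^{2m}} .
\]
Hence $F_s((1+V_B)^m)\le a_m(s)$ for every nonempty $B$.
Proposition~\ref{prop:derivative} with four replicas and H\"older's inequality
give
\[
 a_m(s)\le a_m(0)+C\eps\int_0^sa_{m+1}(u)\,du,
\]
where $C$ does not depend on $m$. By Lemma~\ref{lem:cavity},
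$a_m(0)\le C_0^mm!$. Iterate the inequality. The remainder tends to zero
because $a_m\le(N+1)^m$, so for small $\eps$,
\[
 a_m(s)\le\sum_{j\ge0}\frac{(C\eps)^j}{j!}C_0^{m+j}(m+j)!
 =\frac{C_0^mm!}{(1-CC_0\eps)^{m+1}}\le2(2C_0)^mm! .
\]
Since $U$ has boundedly many terms, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P_s$ be the law of the first $r$ replicas under $F_s$, and let $u_s$ be
the conditional expectation of $U$ given these replicas. Apply
Proposition~\ref{prop:derivative} to indicators of points of $\Sigma_N^r$.
With Lemma~\ref{lem:propagate} and Jensen's inequality, this gives
\begin{equation}\label{eq:score}
 |\partial_s\log P_s|\le\kappa\lambda u_s,\qquad P_s(e^{\lambda u_s})\le2,
\end{equation}
where $\kappa=C\eps$. Choose $c_r$ so that $2p\le1/(2\kappa)$.

We differentiate with a moving exponent, as in Gross's proof of
hypercontractivity~\cite{Gross}. Put
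\[
 L_s=P_s/P_0,\qquad m(s)=\frac1{\kappa(1+s)},\qquad
 \Phi(s)=P_0(L_s^{m(s)}),\qquad \widetilde P=L_s^{m(s)}P_0/\Phi(s).
\]
Then $m\ge2$ and $\Phi\ge1$. The relative entropy of $\widetilde P$ with
respect to $P_s$ equals $(m-1)\widetilde P(\log L_s)-\log\Phi$. It is
nonnegative, so $\widetilde P(\log L_s)\ge0$. The entropy inequality gives
$\lambda\widetilde P(u_s)\le\log2+m\widetilde P(\log L_s)$. As
$m'=-\kappa m^2$ and $\kappa m\le1$,
\[
 (\log\Phi)'\le m'\widetilde P(\log L_s)+\kappa m\lambda\widetilde P(u_s)\le\log2 .
\]
Thus $\Phi\le2$. The same argument can start at any point of $[0,1]$ and run
in either direction. Therefore
\[
 \norm{P_s/P_{s'}}_{L^{2p}(P_{s'})}\le2\qquad\text{for all }s,s'\in[0,1].
\]
By Cauchy--Schwarz and~\eqref{eq:score}, $P_0(e^{\lambda u_s/2})\le2\sqrt2$.
So $\norm{u_s}_{L^{2p}(P_0)}\le Cp$, and
\[
 \norm{L_1-1}_{L^p(P_0)}\le\kappa\lambda\int_0^1
 \norm{L_s}_{L^{2p}(P_0)}\norm{u_s}_{L^{2p}(P_0)}\,ds\le Cp\eps .
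\]
Reversing the path gives the other bound.
\end{proof}

\section{Temperature shift, skewness and the exact error}

The two terms of $\eta_N$ have separate causes. We bound the effect of each
from below and then prove Theorem~\ref{thm:rate}.

\begin{lemma}[Response to the temperature]\label{lem:response}
Let $\beta_N^2\in I_N$ and $w_N=N^{1/3}(1-\beta_N^2)$, with $N$ large.
\begin{enumerate}
\item[(a)] $\norm{\pi_r^{\beta_N}-\pi_r^G}\le C_r|w_N|$.
\item[(b)] Along any subsequence on which $w_N\to w\in(0,\infty]$, we have
$\liminf(\chi_2(1)-\chi_2(\beta_N))>0$.
\item[(c)] $\norm{\pi_3^{\beta_N}-\pi_3^G}\ge c\min\{1,|w_N|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the variable $v=N^{1/3}(1-\beta^2)$, equation~\eqref{eq:temperature} reads
\begin{equation}\label{eq:window}
 \partial_v\E_\beta\av A=-\tfrac12\E_\beta\av{A\,\calD_r[Q^2]} .
\end{equation}
By~\eqref{eq:gaussian}, $\pi_r^\beta$ is Lipschitz in $v$ for total variation.
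This proves~(a).

If $w=\infty$, then~\eqref{eq:identity} and $\chi_3\ge0$ give
$\chi_2(\beta_N)\to0$, whereas $\chi_2(1)\ge c$. Let $0<w<\infty$. By
Proposition~\ref{prop:gaussian},
\[
 \chi_k(1)-\chi_k(\beta_N)=\E[T_k(1)-T_k(\beta_N)]+o(1),\qquad k=2,3.
\]
The integrands are nonnegative. Suppose that the difference for $k=2$ tends to
zero along a further subsequence. By~\eqref{eq:major} and the uniform
integrability of $T_3(1)$, so does the difference for $k=3$.
Subtracting~\eqref{eq:identity} at the two temperatures gives
$w_N\chi_2(\beta_N)\to0$. This contradicts
$\chi_2(\beta_N)=\chi_2(1)+o(1)$, and proves~(b).

If~(c) fails, there is a sequence with $N\to\infty$, $w_N\ne0$ and
$w_N\to w\in[0,\infty]$ along which the distance is $o(\min\{1,|w_N|\})$.
Part~(b) and the uniform integrability of $Q_{12}^2$ exclude $w>0$. So $w=0$.
Let $\Pi_{N,v}$ be the averaged law of $(Q_{\ell\ell'})_{\ell<\ell'\le5}$ at
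parameter $v$. By tightness and the Lipschitz bound, we can pass to a
subsequence on which $\Pi_{N,v}$ converges weakly to some $\Pi_v$ for every
$v\in[0,1]$. The limits are continuous in $v$, and they have uniformly
exponential tails by~\eqref{eq:gaussian}.

Put $\calD=\calD_3[Q^2]$ and $\Theta=Q_{12}Q_{13}Q_{23}$. The moment bound
in~\eqref{eq:gaussian} lets us pass to the limit in~\eqref{eq:window}
and~\eqref{eq:identity}:
\[
 \Pi_v(\phi)-\Pi_0(\phi)=-\frac12\int_0^v\Pi_u(\phi\calD)\,du,\qquad
 v\,\Pi_v(Q_{12}^2)+2\Pi_v(\Theta)=1 .
\]
The first identity holds for bounded continuous functions $\phi$ of $\Theta$,
and extends to $\phi=\Theta$ by the exponential tails. Together they give
$v\Pi_v(Q_{12}^2)=\int_0^v\Pi_u(\Theta\calD)\,du$. Dividing by $v$ and letting
$v\downarrow0$, we find
\[
 \Pi_0(\Theta\calD)=\Pi_0(Q_{12}^2)>0 .
\]
Choose a bounded continuous truncation $\phi$ of $\Theta$ with
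$\Pi_0(\phi\calD)>0$. Since $w_N\to0$, equation~\eqref{eq:window}, part~(a)
and uniform integrability give
\[
 \frac{\Pi_{N,w_N}(\phi)-\Pi_{N,0}(\phi)}{w_N}
 \longrightarrow-\frac12\Pi_0(\phi\calD)\ne0 .
\]
As $\phi$ is a bounded function of three replicas, this is a contradiction.
\end{proof}

\begin{lemma}[Response to skewness]\label{lem:skew}
If $1/2\le\theta_2\le1$ and $\eps$ is small, then
\[
 \norm{\pi_1^K-\pi_1^G}\ge c|\theta_1|-C(\theta_4+\eps^2).
\]
\end{lemma}

\begin{proof}
The Gaussian one-replica law is uniform at every temperature. It therefore
suffices to estimate $F_1(A)-F_0(A)$ for
$A=1+\cos(N^{-1/2}\sum_i\sigma_i^1)$. By Proposition~\ref{prop:derivative} and
Lemma~\ref{lem:propagate},
\[
 F_s'(A)=\sum_{|B|\in\{1,3\}}\gamma_B\theta_{|B|}\Gamma_B(s)+O(\theta_4).
\]

We claim that $\Gamma_B(s)=\Gamma_B(0)+O(\eps)$. Apply~\eqref{eq:expansion} to
the bounded four-replica observable $\tilde A=Ab^B$, call its coefficients
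$\tilde\gamma$, and integrate against $\rho_s$:
\[
 F_s(\tilde A)-\E\langle\tilde A\rangle_e
 =\frac{\theta_2}N\sum_{|B'|=2}\tilde\gamma_{B'}\E\langle\tilde Ab^{B'}\rangle_e
 +O(\eps/N).
\]
By~\eqref{eq:restore} and Proposition~\ref{prop:derivative}, each expectation
in the sum is $F_0(\tilde Ab^{B'})+O(\eps)$. So the left side varies with $s$
by $O(\eps/N)$. Also $N^{-1}\sum_eF_s(\tilde A)=\frac12F_s(A(V_B-1))$ has
derivative $O(\eps)$, by Proposition~\ref{prop:derivative} and
Lemma~\ref{lem:propagate}. This proves the claim.

At $s=0$, gauge symmetry makes $\sigma^1$ uniform and independent of all the
products $\sigma_i^1\sigma_i^\ell$ under $\E\av\cdot_e$. For odd $|B|$, the
observable $b_1b^B$ is a function of these products. Thus
\[
 \E\av{Ab^B}_e=-\alpha_N\,\E z_e^{|B\triangle\{1\}|},\qquad
 \alpha_N=\sin^2(N^{-1/2})\cos^{N-2}(N^{-1/2})\asymp1/N .
\]
Moreover, $\E z_e^2=O(N^{-2/3})$ by~\eqref{eq:restore}
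and~\eqref{eq:gaussian}. Only $B=\{1\}$ contributes to leading order, and
\[
 F_1(A)-F_0(A)=-\tfrac12(N-1)\alpha_N\theta_1
 +O(\theta_4+\eps^2+\eps N^{-2/3}).
\]
The last error is at most $\eps^2+1/N\le\eps^2+4\theta_4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For real $y$,
\begin{gather*}
 y^2-\tanh^2y\asymp\min\{y^2,y^4\},\\
 \tanh^4y+|\tanh^3y+3(\tanh y-y)|\le C\min\{y^2,y^4\}.
\end{gather*}
Take $y=J/\sqrt N$. Using $\E J=0$ and $\theta_3^2\le\theta_2\theta_4$, we get
\begin{equation}\label{eq:parameters}
 1-\theta_2\asymp\delta_N,\qquad \theta_4\le C\delta_N,\qquad
 \eps\le4|\theta_1|+C\delta_N\le C\sqrt{\delta_N}.
\end{equation}
By dominated convergence, $\delta_N\to0$. Once $\delta_N$ is below a constant
depending on $r$, Theorem~\ref{thm:main} applies and
$1/N\le4\theta_4\le C\delta_N$. By~\eqref{eq:vartheta}, the matched inverse
temperature $\beta_N$ then satisfies
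\begin{equation}\label{eq:shift}
 1-\beta_N^2=\bigl(1+O(1/N)\bigr)\bigl(1-\theta_2-2/N+O(N^{-2})\bigr).
\end{equation}
In particular, $|w_N|\le CN^{1/3}\delta_N$.

If $\delta_N$ is not that small, then $\eta_N\ge c$ and~(a) is trivial.
Otherwise~(a) follows from Theorem~\ref{thm:main} with $p=1$,
Lemma~\ref{lem:response}(a) and~\eqref{eq:parameters}.

For~(b) it suffices to treat $r=3$. Theorem~\ref{thm:main} and
Lemmas~\ref{lem:response} and~\ref{lem:skew} give
\begin{align*}
 \norm{\pi_3^\nu-\pi_3^G}&\ge c|\theta_1|-C\delta_N,\\
 \norm{\pi_3^\nu-\pi_3^G}&\ge c\min\{1,|w_N|\}-C(|\theta_1|+\delta_N).
\end{align*}
A convex combination of these bounds yields
\[
 \norm{\pi_3^\nu-\pi_3^G}\ge c\bigl(\min\{1,|w_N|\}+|\theta_1|\bigr)-C\delta_N,
\]
and $\delta_N=o(\eta_N)$. Now $N\delta_N\to\E J^4$ and
$N(1-\theta_2)\to\frac23\E J^4$, with infinite limits allowed. If
$\E J^4\ne3$, then~\eqref{eq:parameters} and~\eqref{eq:shift} give
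$|w_N|\ge c_\nu N^{1/3}\delta_N$. If $\E J^4=3$ and $\E J^3\ne0$, then
$\theta_1=-\E J^3/(3\sqrt N)+O(1/N)$, so $\eta_N\sim|\theta_1|$. Both cases
give~(b).

Under the assumptions of~(c), let constants depend also on $\E J^4$. The bound
$|\tanh y-y+y^3/3|\le Cy^4$ shows that $|\theta_1|$, $\delta_N$ and $\eps$ are
all $O(1/N)$. The first estimate follows from~(a). For large $N$, take
$p=c_r/\eps\ge cN$ in Theorem~\ref{thm:main}. Lemma~\ref{lem:remove} with
$D=[N]$ shows that every point has mass at least $e^{-CN}$ under $\pi_r^\nu$
and $\pi_r^{\beta_N}$. Each density ratio is therefore bounded pointwise by
$e^{CN/p}$ times its $L^p$ norm, hence by a constant. Since
$|1-\beta_N^2|\le C/N$, equation~\eqref{eq:temperature} lets us replace
$\pi_r^{\beta_N}$ by $\pi_r^G$. For bounded $N$, Jensen's inequality bounds
every point mass below by $2^{-rN}\exp(-2r\sum_{i<j}\E|K_{ij}|)$, which
suffices.
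\end{proof}

\section{The threshold for the random overlap measure}\label{sec:measure}

We first record the clipping argument of~\cite[Section~4]{Pei} in the form we
need.

\begin{lemma}\label{lem:clip}
Suppose that a sequence of coupling laws satisfies
$\norm{\pi_r^K-\pi_r^G}\to0$ for every $r$, and
$\limsup_N\E\av{|Q_{12}|^3}<\infty$. Then $\WW(\Law(\mu_N),\zeta_*)\to0$.
\end{lemma}

\begin{proof}
Let $\mu_N^L$ be the image of $\mu_N$ under projection onto $[-L,L]$. For
continuous $\phi_1,\ldots,\phi_m$, the product $\prod_j\int\phi_j\,d\mu_N^L$
is the Gibbs average of a bounded function of $2m$ replicas. Such products
span a dense algebra of continuous functions on the compact space
$(\mathcal P([-L,L]),W_2)$. By~\eqref{eq:limit}, the laws of $\mu_N^L$ in the
two models thus have the same weak limit, and the same $\WW$ limit by
compactness. In either model, clipping moves the law of $\mu_N$ by at most
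$(\E\av{(|Q_{12}|-L)_+^2})^{1/2}=O(L^{-1/2})$. Let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
We have
\[
 N\,\PP(|J|>\sqrt N)\le\delta_N
 =\frac4N\int_0^{\sqrt N}x^3\,\PP(|J|>x)\,dx
 +2\int_{\sqrt N}^\infty x\,\PP(|J|>x)\,dx .
\]
So~(i) is equivalent to $N^{1/3}\delta_N\to0$. Since $\theta_1\to0$
by~\eqref{eq:parameters}, Theorem~\ref{thm:rate}(a) shows that (i)
implies~(ii).

For any centered variance-one $\nu$, Theorem~\ref{thm:main} with $p=7$,
H\"older's inequality and~\eqref{eq:gaussian} give
\[
 \E_\nu\av{|Q_{12}|^3}\le C,\qquad \E_\nu\av{Q_{12}^2}=\chi_2(\beta_N)+o(1)
\]
for large $N$. By Lemma~\ref{lem:clip}, (ii) implies~(iii). Convergence in
$\WW$ includes convergence of $\E\int x^2\,d\mu_N$, so (iii) implies~(iv).

Finally, suppose that (i) fails. By~\eqref{eq:parameters}
and~\eqref{eq:shift}, $w_N$ has a subsequential limit in $(0,\infty]$. Since
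$\chi_2(1)\to\E S_*$ by~\eqref{eq:limit}, Lemma~\ref{lem:response}(b) gives
$\liminf_N\E_\nu\av{Q_{12}^2}<\E S_*$. Hence (iv) fails.
\end{proof}

\section{Corrected temperature and spin-glass susceptibility}
\label{sec:corrected}

The rescaled spin-glass susceptibility of a sample is
\[
 S_N=N^{-4/3}\sum_{i,j}\av{\sigma_i\sigma_j}^2=\int x^2\,\mu_N(dx).
\]
Once the matched inverse temperature is set to one, neither $\mu_N$ nor $S_N$
requires the tail condition of Corollary~\ref{cor:iff}.

\begin{corollary}[Universality at the corrected temperature]
Consider coupling laws with matched inverse temperature one and $\eps\to0$.
Then $\WW(\Law(\mu_N),\zeta_*)\to0$, and for every finite $p\ge1$,
\[
 W_p\bigl(\Law(S_N),\Law(S_*)\bigr)\longrightarrow0 .
\]
For every $J$ with mean zero and variance one, there is a deterministic
sequence $\beta_N^*\to1$ such that $K=\beta_N^*J/\sqrt N$ satisfies these
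hypotheses for large $N$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with exponent two gives $\norm{\pi_r^K-\pi_r^G}\to0$.
With~\eqref{eq:DH1} and Cauchy--Schwarz, it also gives
$\E\av{e^{c|Q_{12}|/2}}\le C$. Lemma~\ref{lem:clip} proves the first
assertion. The second moment is continuous in $W_2$, so $S_N\to S_*$ in law.
By Jensen's inequality, $\E S_N^k\le\E\av{Q_{12}^{2k}}$ is bounded for each
$k$, which gives convergence in every $W_p$.

The function $u\mapsto N\E\tanh^2(uJ/\sqrt N)$ is continuous and increasing on
$[0,\infty)$, and converges pointwise to $u^2$. For large $N$ it therefore
takes the value $\vartheta(1)$ at a unique point $\beta_N^*$, and
$\beta_N^*\to1$. The proof of~\eqref{eq:parameters}, with
$y=\beta_N^*J/\sqrt N$, gives $\eps\le C\sqrt{\delta_N}\to0$.
\end{proof}

For fair signs, the correction lowers the comparison error from order
$N^{-2/3}$ to $O(1/N)$. The corollary also covers fair signs thinned to any
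density $p_N$ with $Np_N\to\infty$, when their magnitude is chosen so
that~\eqref{eq:match} holds with $\beta=1$. In that case $\eps\le1/(Np_N)$.

\end{document}
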